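\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MSE}[1]{\mathrm{MSE}(#1)}
\newcommand{\bench}{\mathrm{MSE}_{\mathrm{bench}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Faster Networked Information Aggregation\\ via Memory and Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning model of Kearns, Roth and Ryu, in which each agent in a directed acyclic graph (DAG) runs a regression on some of the features and on the predictions of its parents. If every $M$ consecutive agents on a path of $D$ agents jointly see all features, they bound the excess error of the last agent by $O(M/\sqrt D)$. Bateni et al.\ improved this to $O(M^2/D)$, which is tight when the DAG is a bare path. We prove the bound $O(M^2/(kD))$, where $k\ge1$ is the number of immediate predecessors on the path that each agent observes, and we show that it is tight for every $k$. In particular, when predictions are public the rate is $\Theta(M^2/D^2)$. We also determine the best rate achievable by any DAG on these agents with in-degree $k$: it is $\Theta(M/D)$ for $2\le k\le M$, and $\Theta(M^2/(kD))$ for larger $k$. Finally, we improve the two other main guarantees for the model without adding any edges. When each agent sees each feature with probability $p$, the rate is $\Theta(1/(pD))$, regardless of the dimension. For random general hypothesis classes, the depth needed for excess error $\eta$ falls from $O(M^2/\eta^4)$ to $O(M/\eta)$.
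\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

In the classical models of sequential social learning \citep{banerjee,bhw}, each party acts once, after watching everyone who came before. A chain in which each party hears from a single predecessor lies at the opposite extreme. Most networks fall between the two, and one would like to know how much the additional observations are worth.

\citet{krr} gave a machine learning formulation of social learning in which this question can be asked for arbitrary distributions. The agents are the vertices of a DAG. Each sees some coordinates of a feature vector $x\in\R^d$ together with its parents' predictions, and fits a label $y$ by least squares. The goal is to match a learner who sees all of $x$. Their main result concerns a path of $D$ agents that is \emph{$M$-covered}, meaning that every $M$ consecutive agents jointly see all features. On such a path, the last agent has excess mean squared error (MSE) $O(M/\sqrt D)$. \citet{rates} sharpened this to $O(M^2/D)$, and gave a matching lower bound for $D\ge M^2$.

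Both upper bounds hold in any DAG, but they use only the edges between consecutive agents of the path. The matching lower bound has no other edges, and it presents the features in an adversarial order. This leaves the following question:
\begin{quote}
\textit{How fast is information aggregated when agents observe more than one predecessor, or when features are allocated at random? What is the best rate that any network can guarantee?}
\end{quote}

\subsection{Our Results and Techniques}

We leave the agents' learning rules unchanged. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Setting & \citet{krr} & From \citet{rates} & This paper\\
\midrule
$M$-covered, $k$ predecessors observed & $O(M/\sqrt D)$ & $O(M^2/D)$ & $\Theta\big(\frac{M^2}{kD}\big)$\\[3pt]
$M$-covered, all predecessors observed & $O(M/\sqrt D)$ & $O(M^2/D)$ & $\Theta\big(\frac{M^2}{D^2}\big)$\\[3pt]
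$M$-covered, best DAG of in-degree $k\ge2$ & $O(M/\sqrt D)$ & $O(M^2/D)$ & $\Theta\big(\frac{M^2}{D\max\{M,k\}}\big)$\\[3pt]
Random features, any path & $O\big(\frac{\log (dD)}{p\sqrt D}\big)$ & $O\big(\frac{\log^2(dD)}{p^2D}\big)$ & $\Theta\big(\frac1{pD}\big)$\\[3pt]
Random hypothesis classes, any path & $O\big((M^2/D)^{1/4}\big)$ & -- & $O\big(\frac MD\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case excess error. Norms and failure probabilities are treated as constants, and all rates are capped at a constant. The earlier bounds for random features come from substituting the coverage length $M=O(\log(dD)/p)$.}
\label{tab}
\end{table}

\paragraph{Intuition for the Speedup.}
As long as the excess error is large, the residual is noticeably correlated with the features. Yet its correlation with any given feature returns to zero at least once every $M$ steps. These correlations must therefore keep moving. On a bare path such movement is cheap. An update to the prediction reduces the MSE by its \emph{squared} length, so many small, nearly parallel updates can travel a long way while achieving very little. Our main observation is that when agents observe $k$ predecessors, any $k$ consecutive updates are exactly orthogonal. Moving the same distance in a fixed direction then forces $k$ times as much progress.

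\paragraph{Upper Bounds in the Linear Case.}
Theorem~\ref{thm:main} turns this into the bound $O(M^2/(kD))$. The case $k=1$ is the theorem of \citet{rates}. With public predictions, the depth needed for excess error $\eta$ drops from $M^2/\eta$ to $M/\sqrt\eta$. Theorem~\ref{thm:two} shows that one well-placed extra parent per agent already gives $O(M/D)$. Under random allocation, Theorem~\ref{thm:random} avoids the notion of coverage altogether and gives $O(1/(pD))$ on any path.

\paragraph{Beyond Linear Models.}
For agents with general hypothesis classes drawn at random, \citet[Theorem~4.11]{krr} compete with the best bounded combination of $M$ random classes. Their guarantee needs depth of order $M^2\log^2(1/\delta)/\eta^4$ to reach excess error $\eta$ with probability $1-\delta$. For the same algorithm and benchmark, Theorem~\ref{thm:general} needs depth $O(M\log(1/\delta)/\eta)$.

\paragraph{Lower Bounds.}
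We show that every Gram matrix satisfying one linear equation per edge and a positivity condition describes the rescaled residuals of an actual $M$-covered instance (Lemma~\ref{lem:realize}). One choice of matrix shows that Theorem~\ref{thm:main} is tight. Another gives the lower bound
\[
\Omega\left(\frac{M^2}{MD+|E|}\right)
\]
for \emph{every} DAG on $D$ agents with edge set $E$. A separate construction shows that $1/(pD)$ is tight for random allocation.

We work throughout with population risks, as in the main text of \citet{krr}. We do not prove matching lower bounds for general hypothesis classes, or for random allocation with more than one observed predecessor.

\subsection{Additional Related Work}

\paragraph{Networked Information Aggregation.}
The closest work to ours is \citet{rates}, who also treat the classification model of \citet{binary}. \citet{pal} sharpens the lower bound for cyclic allocations and extends it to other convex losses. \citet{networks} study bounded in-degree when a designer chooses the feature allocation as well as the graph. They show that two parents per agent suffice for \emph{exact} aggregation, with $\Theta(d^2)$ agents. Their networks also let groups of agents read a common prediction and refit on earlier predictions. In our setting the allocation is adversarial or random, and the rates do not depend on $d$. For one parent, they obtain the rate $\Theta(1/D)$ when the designer knows the distribution and picks features greedily. The first bound of Theorem~\ref{thm:random} is a randomized form of that greedy argument, which goes back to \citet{dt}. Finite-sample guarantees are studied by \citet{finite}.

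\paragraph{Iterative Methods for Least Squares.}
Orthogonality of successive updates is the mechanism behind conjugate gradients \citep{hs}. Searching over earlier iterates is also known to accelerate the Kaczmarz method, where it yields a Krylov method \citep{rieger,hr}. Krylov analyses rely on one linear operator being applied repeatedly. Our allocations need not be periodic, and we use a total variation argument instead. The gap between ordered and random allocation parallels the gap for coordinate descent \citep{sy}, and Proposition~\ref{prop:l2} adapts the averaging argument used for stochastic subspace correction by \citet{go}. The idea of choosing a Gram matrix first and then building a worst-case instance around it comes from performance estimation \citep{pep,thg}.

\section{Preliminaries}

The features $x_1,\dots,x_d$ and the label $y$ are random variables with finite second moments. We write $\ip UV$ for the expectation of $UV$ over the data, $\|U\|^2=\ip UU$, and $\MSE f=\|y-f\|^2$. The symbols $\E$ and $\Pr$ refer to the randomness of the allocation.

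Each agent $i$ of a DAG holds a set $S_i\subseteq[d]$. Its prediction $\hat y_i$ is the orthogonal projection of $y$ onto the span of $\{x_l:l\in S_i\}$ and its parents' predictions. We fix a directed path in the DAG and number its agents $1,\dots,D$. In our upper bounds these agents may have arbitrary further parents, on or off the path.

\begin{definition}[Coverage and Memory]
Let $1\le M,k\le D$. The path is \emph{$M$-covered} if the sets $S_t$ of any $M$ consecutive agents have union $[d]$. It has \emph{memory $k$} if $s$ is a parent of $t$ whenever $1\le t-s\le k$.
\end{definition}

Every path has memory $1$. We compare the agents with an arbitrary linear predictor $g=\sum_l\beta_lx_l$, and measure its size by
\[
A=\sum_l|\beta_l|\,\|x_l\|.
\]
This is at most the product $\|\beta\|_1\max_l\|x_l\|$ used in earlier work. We put $\hat y_0=0$, and denote the residual, update and excess error of agent $t$ by
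\[
r_t=y-\hat y_t,\qquad u_t=\hat y_t-\hat y_{t-1}=r_{t-1}-r_t,\qquad e_t=\MSE{\hat y_t}-\MSE g .
\]

\section{Linear Learners}
\label{sec:linear}

\subsection{Structural Properties of the Updates}

We begin with the facts about least squares that drive the analysis of \citet{krr}.

\begin{lemma}[Orthogonality and Excess Error; \citealp{krr}]
\label{lem:basic}
Let $0\le t\le D$, and let $s$ be $0$, $t$, or a parent of $t$ on the path. Then:
\begin{enumerate}
\item $\ip{r_t}{\hat y_s}=0$, and if $t\ge1$ then $\ip{r_t}{x_l}=0$ for all $l\in S_t$.
\item $\|\hat y_t-\hat y_s\|^2=e_s-e_t$. In particular, $e_0\ge e_1\ge\dots\ge e_D$.
\item $e_t\le2\ip{r_t}g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because $\hat y_t$ is an orthogonal projection. Since $\ip{r_t}{\hat y_t}=0$, every $f$ satisfies
\[
\MSE f=\MSE{\hat y_t}-2\ip{r_t}f+\|\hat y_t-f\|^2 .
\]
Take $f=\hat y_s$ for part 2 and $f=g$ for part 3.
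\end{proof}

Memory enters our analysis only through the next lemma.

\begin{lemma}[Nearby Updates are Orthogonal]
\label{lem:orth}
If the path has memory $k$, then $\ip{u_s}{u_t}=0$ whenever $0<t-s<k$.
\end{lemma}
\begin{proof}
We have $t-k\le s-1<s\le t-1$. By Lemma~\ref{lem:basic}, both $r_{t-1}$ and $r_t$ are therefore orthogonal to both $\hat y_{s-1}$ and $\hat y_s$. So $u_t=r_{t-1}-r_t$ is orthogonal to $u_s=\hat y_s-\hat y_{s-1}$.
\end{proof}

This limits how far the predictions can travel in any fixed direction. We rescale the updates so that their squared lengths telescope in $1/e_t$.

\begin{lemma}[Total Variation Bound]
\label{lem:tv}
Suppose the path has memory $k$ and $e_D>0$. Let $0=t_0<t_1<\dots<t_T\le D$, and for $t_{j-1}<t\le t_j$ put $v_t=u_t/\sqrt{e_{t_{j-1}}e_{t_j}}$. Then every square-integrable $h$ satisfies
\[
\sum_{t=1}^{t_T}|\ip h{v_t}|\le\|h\|\sqrt{\frac{\lceil D/k\rceil}{e_D}} .
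\]
\end{lemma}
\begin{proof}
By part 2 of Lemma~\ref{lem:basic},
\[
\sum_{t=1}^{t_T}\|v_t\|^2=\sum_{j=1}^T\frac{e_{t_{j-1}}-e_{t_j}}{e_{t_{j-1}}e_{t_j}}=\frac1{e_{t_T}}-\frac1{e_0}\le\frac1{e_D}.
\]
Cut $\{1,\dots,t_T\}$ into at most $\lceil D/k\rceil$ intervals of at most $k$ indices each. Within an interval $I$ the $v_t$ are orthogonal by Lemma~\ref{lem:orth}. Hence, for a suitable choice of signs,
\[
\sum_{t\in I}|\ip h{v_t}|=\Big\langle h,\sum_{t\in I}\pm v_t\Big\rangle\le\|h\|\Big(\sum_{t\in I}\|v_t\|^2\Big)^{1/2}.
\]
Sum over the intervals and apply Cauchy--Schwarz.
\end{proof}

\subsection{Analysis of Learners Along a Path}

Coverage gives a lower bound on the same total variation. Comparing the two bounds proves our main theorem.

\begin{theorem}[Overall Guarantee in Terms of Depth, Coverage and Memory]
\label{thm:main}
In any DAG, consider an $M$-covered path of $D$ agents with memory $k$. For every linear predictor $g$,
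\[
\MSE{\hat y_D}-\MSE g\le\frac{A^2\lceil D/k\rceil}{\lfloor D/M\rfloor^2}\le\frac{8A^2M^2}{kD}.
\]
\end{theorem}
\begin{proof}
We may assume $e_D>0$. Let $T=\lfloor D/M\rfloor$, and define $v_t$ as in Lemma~\ref{lem:tv} with $t_j=jM$. Fix $j\le T$ and write $a=t_{j-1}$, $b=t_j$. Each feature $x_l$ is seen by some agent $s$ with $a<s\le b$, and then $\ip{x_l}{r_s}=0$. Since $r_a=r_s+\sum_{a<t\le s}u_t$ and $r_b=r_s-\sum_{s<t\le b}u_t$,
\begin{equation}
\label{eq:block}
|\ip{x_l}{r_a}|+|\ip{x_l}{r_b}|\le\sum_{a<t\le b}|\ip{x_l}{u_t}| .
\end{equation}
Together with part 3 of Lemma~\ref{lem:basic}, this gives
\begin{equation}
\label{eq:amgm}
\sqrt{e_ae_b}\le\frac{e_a+e_b}2\le\sum_l|\beta_l|\sum_{a<t\le b}|\ip{x_l}{u_t}| .
\end{equation}
Divide by $\sqrt{e_ae_b}$, sum over $j$, and apply Lemma~\ref{lem:tv} to each feature:
\[
T\le\sum_l|\beta_l|\sum_{t=1}^{TM}|\ip{x_l}{v_t}|\le A\sqrt{\frac{\lceil D/k\rceil}{e_D}} .
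\]
This rearranges to the first inequality. The second follows from $\lceil D/k\rceil\le2D/k$ and $T\ge D/(2M)$.
\end{proof}

Memory $M$ gives the rate $M/D$. Two parents per agent can achieve the same rate, if each agent observes its predecessor and the last agent of the previous block.

\begin{theorem}[One Extra Parent Saves a Factor of $M$]
\label{thm:two}
Consider an $M$-covered path of $D$ agents in which, for each $j\ge1$, agent $jM$ is a parent of every agent $t$ with $jM<t\le(j+1)M$. For every linear predictor $g$,
\[
\MSE{\hat y_D}-\MSE g\le\frac{4A^2}{\lfloor D/M\rfloor}\le\frac{8A^2M}{D}.
\]
\end{theorem}
\begin{proof}
Assume $e_D>0$, and let $a=(j-1)M$ and $b=jM\le D$. If agent $s\in(a,b]$ sees $x_l$, then Lemma~\ref{lem:basic} gives
\[
|\ip{x_l}{r_a}|=|\ip{x_l}{\hat y_s-\hat y_a}|\le\|x_l\|\sqrt{e_a-e_s}\le\|x_l\|\sqrt{e_a-e_b}.
\]
Hence $\sqrt{e_ae_b}\le e_a\le2\ip{r_a}g\le2A\sqrt{e_a-e_b}$. This says that $1/e_b-1/e_a\ge1/(4A^2)$. Sum over $j$.
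\end{proof}

\subsection{Performance Guarantee under Random Allocation}
\label{sec:random}

In the \emph{random allocation model} of \citet{krr}, the events $l\in S_i$ are independent and have probability $p$. Their analysis waits until all $d$ features have appeared. This is more than is needed, because progress only requires the feature that is most useful at the moment.

Let $\cF_t$ be generated by the feature sets of agent $t$ and its ancestors, with $\cF_0$ trivial. Then $\cF_{t-1}$ determines $\hat y_{t-1}$, and by acyclicity it is independent of $S_t$.

\begin{theorem}[Dimension-Free Guarantee in the Random Model]
\label{thm:random}
Suppose the sets $S_i$ are independent across agents and $\Pr[l\in S_i]\ge p$ for all $i$ and $l$. Fix a path of $D$ agents with memory $k\ge1$ and a linear predictor $g$. With probability at least $1-2e^{-pD/8}$,
\[
\MSE{\hat y_D}-\MSE g\le\min\left\{\frac{8A^2}{pD},\ \frac{32A^2}{p^2kD}\right\}.
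\]
\end{theorem}
\begin{proof}
We define $\cF_t$-measurable variables $W_t,W_t'\in[0,1]$. If $e_{t-1}\le0$, set both to $1$. Otherwise, Lemma~\ref{lem:basic} gives $\sum_l|\beta_l\ip{x_l}{r_{t-1}}|\ge e_{t-1}/2$. So there is a first index $l^*$ with $x_{l^*}\ne0$ and $|\ip{x_{l^*}}{r_{t-1}}|\ge\|x_{l^*}\|e_{t-1}/(2A)$. Set
\[
W_t=\mathbf 1[l^*\in S_t],\qquad W_t'=\frac{\sum_{l\in S_t}|\beta_l\ip{x_l}{r_{t-1}}|}{\sum_{l}|\beta_l\ip{x_l}{r_{t-1}}|}.
\]
Both have conditional mean at least $p$ given $\cF_{t-1}$. Since $2^{-w}\le1-w/2$ on $[0,1]$, we get $\E[2^{-\sum_tW_t}]\le e^{-pD/2}$. Markov's inequality then gives $\Pr[\sum_tW_t<pD/2]\le(2/e)^{pD/2}\le e^{-pD/8}$, and the same holds for $W'_t$.

Suppose that both sums are at least $pD/2$ and that $e_D>0$. Note that $\ip{x_l}{r_{t-1}}=\ip{x_l}{u_t}$ for $l\in S_t$.

If $W_t=1$, then $e_{t-1}-e_t=\|u_t\|^2\ge e_{t-1}^2/(4A^2)$, so $1/e_t-1/e_{t-1}\ge1/(4A^2)$. Thus $1/e_D\ge pD/(8A^2)$, which is the first bound.

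For the second, define $v_t$ as in Lemma~\ref{lem:tv} with $t_j=j$. We have $W'_te_{t-1}/2\le\sum_l|\beta_l\ip{x_l}{u_t}|$ and $e_{t-1}\ge\sqrt{e_{t-1}e_t}$, so $W_t'/2\le\sum_l|\beta_l\ip{x_l}{v_t}|$. Summing over $t$ gives $pD/4\le A\sqrt{2D/(ke_D)}$, as required.
\end{proof}

On any path, then, depth $\frac8p\max\{A^2/\eta,\ \ln(2/\delta)\}$ suffices for excess error $\eta$ with probability $1-\delta$. In expectation, we can also replace $A^2$ by its Euclidean analogue, which may be smaller by a factor of $d$.

\begin{proposition}[Competing with $L_2$-Bounded Predictors]
\label{prop:l2}
In the random allocation model, on any path, $\E[e_D]\le4\sigma^2/(D+1)$, where $\sigma^2=\frac{1-p}p\sum_l\beta_l^2\|x_l\|^2$.
\end{proposition}
\begin{proof}
The random predictor $\hat g=\frac1p\sum_{l\in S_t}\beta_lx_l$ is independent of $\cF_{t-1}$, has mean $g$, and satisfies $\E\|\hat g-g\|^2=\sigma^2$. Agent $t$ could predict $(1-\lambda)\hat y_{t-1}+\lambda\hat g$ for any $\lambda\in[0,1]$. By the bias--variance decomposition and convexity of the MSE,
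\[
\E[e_t]\le(1-\lambda)\E[e_{t-1}]+\lambda^2\sigma^2 .
\]
Take $\lambda=2/(t+1)$. Then $\E[e_1]\le\sigma^2$, and the claim follows by induction from $\frac{t-1}{t(t+1)}+\frac1{(t+1)^2}\le\frac1{t+1}$.
\end{proof}

\section{Extension to General Function Classes}
\label{sec:general}

Now each agent $i$ holds a class $\cH_i$ of square-integrable functions of its features, and runs the Greedy Orthogonal Regression algorithm of \citet[Definition~4.3]{krr} with threshold $\Delta$. The algorithm projects $y$ onto the span of a pool of functions, which initially consists of the parents' predictions. It adds members of $\cH_i$ to the pool until none has absolute correlation at least $\Delta$ with the residual. We use only two properties of its output:
\begin{enumerate}
\item $r_t$ is orthogonal to $\hat y_t$ and to the predictions of the parents of $t$.
\item $|\ip h{r_t}|\le\Delta$ for every $h\in\cH_t$.
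\end{enumerate}
The first property is all that was needed for parts 2 and 3 of Lemma~\ref{lem:basic}, and for Lemmas~\ref{lem:orth} and~\ref{lem:tv}. These therefore still hold, with any square-integrable $g$.

\subsection{Covered Paths}

\begin{corollary}[Memory with General Classes]
Let $g=\sum_l\beta_lh_l$ and $A=\sum_l|\beta_l|\|h_l\|$. Suppose the path has memory $k$, and that each $h_l$ lies in the class of at least one of every $M$ consecutive agents. Then
\[
\MSE{\hat y_D}-\MSE g\le2\Delta\|\beta\|_1+\frac{8A^2M^2}{kD}.
\]
\end{corollary}
\begin{proof}
With $h_l$ in place of $x_l$, the right side of \eqref{eq:block} gains an additive $2\Delta$. So \eqref{eq:amgm} holds with each $e_t$ replaced by $e_t-2\Delta\|\beta\|_1$. Lemma~\ref{lem:tv} uses only the differences and the positivity of the $e_t$, so it also holds after this shift. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
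\end{proof}

\subsection{Overall Guarantee for Random Classes}

Suppose the agents' classes are drawn independently from a distribution $\mathcal D_H$. We assume that the infima and suprema below are measurable, as they are whenever $\mathcal D_H$ has countable support.

\begin{definition}[Benchmark of \citealp{krr}]
Fix $M\ge1$ and $L,B>0$, and draw $M$ classes independently from $\mathcal D_H$. Call $g=\sum_l\beta_lh_l$ \emph{feasible} if $\|\beta\|_1\le L$ and each $h_l$ lies in one of these classes and has $\|h_l\|\le B$. Let $\bench$ be the expectation of the infimum of $\MSE g$ over feasible $g$.
\end{definition}

We do not search for a stretch of the path that resembles the $M$ classes of the benchmark. We compare one fresh agent with all $M$ of them.

\begin{theorem}[Overall Guarantee for Greedy Orthogonal Regression]
\label{thm:general}
Let $C=\max\{16L^2B^2,\,2\|y\|^2\}$, $\eta>0$ and $\delta\in(0,1)$. In any DAG, fix a path of $D\ge\lceil2CM/\eta\rceil\cdot\lceil\log_2(1/\delta)\rceil$ agents. With probability at least $1-\delta$,
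\[
\MSE{\hat y_D}\le\bench+2L\Delta+\eta .
\]
\end{theorem}
\begin{proof}
Let $\phi_t=\max\{0,\MSE{\hat y_t}-\bench-2L\Delta\}$, which is non-increasing in $t$. Define $\cF_t$ as in Section~\ref{sec:random}, with classes in place of feature sets. We claim that
\begin{equation}
\label{eq:drift}
\E[\phi_t\mid\cF_{t-1}]\le\phi_{t-1}-\frac{\phi_{t-1}^2}{CM}.
\end{equation}
Condition on $\cF_{t-1}$. We may assume $\phi:=\phi_{t-1}>0$. For a class $\cH$, let
\[
\xi(\cH)=\frac1B\max\Big\{0,\ \sup_{h\in\cH,\ \|h\|\le B}|\ip h{r_{t-1}}|-\Delta\Big\}.
\]
Every $h\in\cH_t$ has $|\ip h{u_t}|\ge|\ip h{r_{t-1}}|-\Delta$, so $\|u_t\|\ge\xi(\cH_t)$. The expected decrease of $\phi$ is therefore at least
\[
\Gamma=\E_{\cH\sim\mathcal D_H}\big[\min\{\xi(\cH)^2,\phi\}\big].
\]

Now draw the $M$ classes of the benchmark afresh, and let $\xi_1,\dots,\xi_M$ be their values of $\xi$. Put $\Sigma=\sum_i\min\{\xi_i^2,\phi\}$, which has mean $M\Gamma$. By part 3 of Lemma~\ref{lem:basic} and $\MSE{\hat y_{t-1}}\le\|y\|^2$, every feasible $g$ satisfies
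\[
\MSE{\hat y_{t-1}}-\MSE g-2L\Delta\le\min\{2LB\max_i\xi_i,\ \|y\|^2\}\le2LB\sqrt\Sigma+\|y\|^2\,\frac\Sigma\phi .
\]
The last step holds because either $\max_i\xi_i^2\le\Sigma$ or $\Sigma\ge\phi$. Taking the supremum over $g$, then expectations, and using Jensen's inequality,
\[
\phi\le2LB\sqrt{M\Gamma}+\|y\|^2M\Gamma/\phi .
\]
One of the two terms is at least $\phi/2$. In either case $\Gamma\ge\phi^2/(CM)$, which proves \eqref{eq:drift}.

Fix $s$ and let $m_n=\E[\phi_{s+n}\mid\cF_s]$. By \eqref{eq:drift} and Jensen's inequality, $m_n\le m_{n-1}-m_{n-1}^2/(CM)$. So while $m_n>0$, its reciprocal grows by at least $1/(CM)$ per step, and hence $m_n\le CM/n$. For $n=\lceil2CM/\eta\rceil$, Markov's inequality gives $\Pr[\phi_{s+n}>\eta\mid\cF_s]\le1/2$. Apply this to $\lceil\log_2(1/\delta)\rceil$ consecutive stretches of length $n$. If $\phi_D>\eta$, then by monotonicity all of them failed, which has probability at most $\delta$.
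\end{proof}

\section{Lower Bounds: The Linear Rates are Tight}
\label{sec:lower}

\begin{definition}[Normalized Instance]
A distribution is \emph{normalized} if $\|x_l\|\le1$ for all $l$, and $y=\sum_l\beta_lx_l$ for some $\beta$ with $\|\beta\|_1\le1$.
\end{definition}

On such an instance we can take $g=y$. Then $A\le1$, and the excess error is simply $\MSE{\hat y_t}\le1$.

In Sections~\ref{sec:realize}--\ref{sec:edges} we assume $2\le M\le D$, and $G$ is a DAG on $\{1,\dots,D\}$ that contains the path $1\to\dots\to D$. We write $\Err(G,M)$ for the supremum of $\MSE{\hat y_D}$ over normalized instances of any dimension and over $M$-covered allocations.

\subsection{From Gram Matrices to Hard Instances}
\label{sec:realize}

It is difficult to follow the regressions of agents who have many parents. We avoid doing so by choosing the residuals first, and then constructing features that produce them.

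\begin{lemma}[Realization]
\label{lem:realize}
Let $c\in\R^D$ and let $Q$ be a symmetric $D\times D$ matrix such that:
\begin{enumerate}
\item $Q-cc^T$ is positive definite.
\item $Q_{st}=Q_{ss}$ for every edge $s\to t$ of $G$.
\item Any $M$ consecutive entries of $c$ include both $+1$ and $-1$.
\end{enumerate}
Then there is a normalized Gaussian instance and an $M$-covered allocation with $\MSE{\hat y_t}=1/(2+2Q_{tt})$ for all $t$.
\end{lemma}
\begin{proof}
Let $\zeta$ and $\omega$ be standard Gaussians, and let $(n_1,\dots,n_D)$ be a centered Gaussian vector with covariance $Q-cc^T$, all three independent. Put
\[
\rho_t=\zeta+c_t\omega+n_t,\qquad\text{so that}\qquad\ip\zeta{\rho_t}=1,\quad\ip{\rho_s}{\rho_t}=1+Q_{st}.
\]
By condition 1, the variables $\rho_1,\dots,\rho_D,\zeta,\omega$ form a basis of their span $H$. Let $x_1,\dots,x_{D+2}$ be the dual basis of $H$, rescaled to unit norm. For $t\le D$, the features $\{x_l:l\ne t\}$ span the hyperplane $V_t=\{f\in H:\ip f{\rho_t}=0\}$. Add two more unit-norm features, and define the label, by
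\[
x_+=\frac{\zeta-\omega}{\sqrt2},\qquad x_-=\frac{\zeta+\omega}{\sqrt2},\qquad y=\frac{x_++x_-}2=\frac\zeta{\sqrt2}.
\]
This instance is normalized.

Agent $t$ sees every $x_l$ with $l\in[D+2]\setminus\{t\}$. It also sees $x_+$ if $c_t=1$, and $x_-$ if $c_t=-1$. This allocation is $M$-covered, by condition 3 and $M\ge2$. Since $\ip{x_\pm}{\rho_t}=(1\mp c_t)/\sqrt2$, the features of agent $t$ span exactly $V_t$.

The projection of $y$ onto $V_t$ is $f_t=(\zeta-\rho_t/\|\rho_t\|^2)/\sqrt2$. For an edge $s\to t$, condition 2 gives
\[
\sqrt2\,\ip{f_s}{\rho_t}=1-\frac{1+Q_{st}}{1+Q_{ss}}=0,
\]
so $f_s\in V_t$. By induction on $t$, the inputs of agent $t$ span $V_t$ and $\hat y_t=f_t$. Its MSE is $1/(2\|\rho_t\|^2)$.
\end{proof}

These instances have $D+4$ linearly dependent features, which the model and all the upper bounds above allow.

Both of our matrices are built from the covariance of a random walk. Given $\sigma_1,\dots,\sigma_D>0$, let $\tau_t=\sum_{j\le t}\sigma_j$ and $\Omega_{st}=\tau_{\min\{s,t\}}$. Any $Q$ that agrees with $\Omega$ on the diagonal and on the edges of $G$ satisfies condition 2. Moreover, for $\theta\in\R^D$,
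\begin{equation}
\label{eq:walk}
\theta^T\Omega\,\theta=\sum_{j=1}^D\sigma_j\bar\theta_j^2,\qquad\text{where }\bar\theta_j=\sum_{t\ge j}\theta_t .
\end{equation}

\subsection{The Dependence on Memory is Tight}

Let $G_k$ be the DAG whose edges are exactly the pairs with $1\le t-s\le k$. As in the bare path lower bound of \citet{rates}, we make the residual oscillate slowly.

\begin{theorem}[Lower Bound for Memory $k$]
\label{thm:window}
For every $1\le k\le D$,
\[
\Err(G_k,M)\ge\frac{1}{6+144\,kD/M^2}.
\]
\end{theorem}
\begin{proof}
Let $m=\lfloor M/2\rfloor\ge M/3$. Let $c_t$ be the triangle wave of period $2m$ that moves between $1$ and $-1$ in steps of size $2/m$. It satisfies condition 3 of Lemma~\ref{lem:realize}. Define $\Omega$ by $\tau_t=2+\sigma t$, where $\sigma=8k/m^2$.

We first show that $\Omega-cc^T$ is positive definite on each window $\{a,\dots,b\}$ with $b-a\le k$. Let $\theta\ne0$ be supported on the window. By \eqref{eq:walk} and summation by parts,
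\[
\theta^T\Omega\,\theta=\tau_a\bar\theta_a^2+\sigma\sum_{a<j\le b}\bar\theta_j^2,\qquad c^T\theta=c_a\bar\theta_a+\sum_{a<j\le b}(c_j-c_{j-1})\bar\theta_j .
\]
Since $\tau_a>2$, Cauchy--Schwarz gives
\[
(c^T\theta)^2\le\Big(\frac1{\tau_a}+\frac{4k}{m^2\sigma}\Big)\theta^T\Omega\,\theta<\theta^T\Omega\,\theta .
\]

It follows that some positive definite matrix $N$ agrees with $\Omega-cc^T$ on all entries with $|s-t|\le k$. This is the classical band completion theorem (see \citealp{grone}), and we recall the argument. Construct vectors $n_1,\dots,n_D$ in order. At step $t$, take the vector in the span of the previous $\min\{k,t-1\}$ vectors that has the prescribed inner products with them. Its squared length falls short of the prescribed diagonal entry by a Schur complement of a window, which is positive. Add a component in a new orthogonal direction to make up the difference, and call the result $n_t$. These vectors are linearly independent, and we let $N$ be their Gram matrix.

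Now apply Lemma~\ref{lem:realize} with $Q=N+cc^T$, for which $Q_{DD}=\tau_D\le2+72kD/M^2$.
\end{proof}

\begin{remark}[No DAG of Depth $D$ Beats $M^2/D^2$]
Take the instance for $k=D$, and any DAG whose longest path has $D$ agents, however many agents it has in total. Give the features of agent $t$ to every agent at which the longest incoming path has $t$ agents. Every path of $D$ agents is then $M$-covered. Since $f_s\in V_t$ for all $s<t$, each such agent predicts $f_t$. So every agent has MSE at least $M^2/(150D^2)$.
\end{remark}

\subsection{Fast Learning Requires Many Edges in Arbitrary DAGs}
\label{sec:edges}

Theorem~\ref{thm:two} shows that observing the most recent predecessors is not always the best use of edges. Our next bound applies however the edges are placed. It hides the two important features at agents that have few edges between them.

\begin{theorem}[Edges as a Barrier]
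\label{thm:edges}
If $G$ has edge set $E$, then
\[
\Err(G,M)\ge\frac{M^2}{36\,MD+256\,|E|}.
\]
\end{theorem}
\begin{proof}
Let $m=\lfloor(M+1)/3\rfloor\ge M/4$. Cut the first $m\lfloor D/m\rfloor$ agents into consecutive groups of size $m$, and pick one representative from each group. Let $F\subseteq E$ be the set of edges between representatives. Independent uniform choices put each edge in $F$ with probability at most $1/m^2$, so we can fix a choice with $|F|\le|E|/m^2$.

Let $c$ alternate between $+1$ and $-1$ on the representatives, and vanish elsewhere. Since $M\ge3m-1$, any $M$ consecutive agents contain two adjacent groups. So condition 3 of Lemma~\ref{lem:realize} holds.

Write $\mathbf 1_t$ for the $t$-th coordinate vector, and define
\[
N=\sum_{(s,t)\in F}(c_s\mathbf 1_s-c_t\mathbf 1_t)(c_s\mathbf 1_s-c_t\mathbf 1_t)^T\succeq0 .
\]
The matrix $N+cc^T$ vanishes on every edge of $G$. On an edge of $F$ its two terms cancel, and on any other edge both are zero. Let $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_D)$ be its diagonal part, so that $\mathrm{tr}\,\Lambda=\lfloor D/m\rfloor+2|F|$.

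Define $\Omega$ by $\sigma_j=2\Lambda_j+2\Lambda_{j-1}+1/D$, with $\Lambda_0=0$. For $\theta\ne0$ we have $\theta_t^2\le2\bar\theta_t^2+2\bar\theta_{t+1}^2$, where $\bar\theta_{D+1}=0$. So \eqref{eq:walk} gives $\theta^T\Lambda\theta<\theta^T\Omega\,\theta$. Therefore
\[
Q=(\Omega-\Lambda)+N+cc^T
\]
satisfies condition 1. It agrees with $\Omega$ on the diagonal and on the edges, so it satisfies condition 2. Finally,
\[
Q_{DD}=\tau_D\le1+4\,\mathrm{tr}\,\Lambda\le1+\frac{16D}M+\frac{128|E|}{M^2}.
\]
The theorem follows from Lemma~\ref{lem:realize} and $D\ge M$.
\end{proof}

\begin{corollary}[Optimal Rates]
For $1\le k\le D$ we have $\Err(G_k,M)=\Theta(\min\{1,M^2/(kD)\})$. For $2\le k\le D$,
\[
\min_{G\text{ of in-degree at most }k}\Err(G,M)=\Theta\left(\frac{M^2}{D\max\{M,k\}}\right).
\]
The implied constants are absolute.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:main} and~\ref{thm:window}. In the second, the lower bound is Theorem~\ref{thm:edges} with $|E|\le kD$. The upper bound is Theorem~\ref{thm:two} if $k\le M$, and Theorem~\ref{thm:main} otherwise.
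\end{proof}

\subsection{The Rate under Random Allocation is Tight}

Here the distribution must be fixed before the allocation is drawn, so Lemma~\ref{lem:realize} does not apply. We use two families of features. In the first, a weighted sum nearly cancels and leaves a small signal that is slow to learn, as in the instances of \citet{rates,networks}. The second family carries a large signal that is easy to learn. Once this signal is in the prediction, agents cannot profit much from rescaling their parent's prediction. Decaying weights keep the coefficient norm bounded, while ensuring that no agent sees all the relevant features.

\begin{theorem}[Lower Bound in the Random Model]
There is an absolute constant $c_0>0$ with the following property. For every $p\in(0,1/2]$ and $D\ge1/p$, there is a normalized instance such that on the bare path of $D$ agents, in the random allocation model,
\[
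\Pr\left[\MSE{\hat y_D}\ge\frac{c_0}{pD}\right]\ge\frac12 .
\]
\end{theorem}
\begin{proof}
The features will be $z_1,\dots,z_n$ and $x_1,\dots,x_n$.

\medskip\noindent\textbf{Step 1: A typical allocation.}
Draw sets $Z_t,X_t\subseteq\{1,2,\dots\}$ by including each index independently with probability $p$. Agent $t$ sees the $z_l$ with $l\in Z_t$ and the $x_l$ with $l\in X_t$, for $l\le n$. Let $U_t=Z_1\cup\dots\cup Z_t$ and $t_0=\lceil1/p\rceil\le D$. Note that $1/8\le(1-p)^{t_0}\le1/2$. For $t_0<t\le D$ define
\[
J_0=\min\Big(U_{t_0}\setminus\bigcup_{s\le t_0}X_s\Big),\qquad J_t=\min\big(U_{t_0}\setminus(Z_t\cup X_t)\big),\qquad\alpha_t^2=\sum_{l\in Z_t\cup X_t}l^{-4}.
\]
Indices are eligible for $J_0$ independently with probability at least $1/16$, so $\E[J_0]\le16$. They are eligible for $J_t$ independently with probability at least $1/8$. Conditioning on $l\in Z_t\cup X_t$ affects only the index $l$, so the conditional probability that $J_t>j$ is at most $(7/8)^{j-1}$. Since $\Pr[l\in Z_t\cup X_t]\le2p$, summing over $l$ gives $\E[\alpha_t^2J_t^{16}]\le C_1p$ for an absolute constant $C_1$.

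By Markov's inequality, with probability at least $1/2$ we have both $J_0\le64$ and $\sum_{t>t_0}\alpha_t^2J_t^{16}\le4C_1pD$. We work on this event from now on. If $J_0\notin Z_t\cup X_t$, then $J_t\le J_0\le64$. Otherwise $\alpha_t^2\ge64^{-4}$, so $J_t^{16}\le64^4\cdot4C_1pD$. As $pD\ge1$, there is thus an absolute constant $C_2\ge1$ such that $K=C_2\sqrt{pD}$ satisfies
\begin{equation}
\label{eq:typical}
J_0^8\le K,\qquad J_t^8\le K\ \text{ for all }t>t_0,\qquad\sum_{t>t_0}\alpha_t^2J_t^{16}\le K^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: The instance.}
Let $n=\lceil K\rceil$ and $\epsilon=1/(1000K)$. Then $J_0,J_t\le n$, and from now on all feature indices range over $[n]$. Let $w\in\R^n$ be the unit vector proportional to $(l^{-2})_{l\le n}$, so that $l^{-2}/2\le w_l\le l^{-2}$. Let $z$ and $z'$ be independent standard Gaussian vectors in $\R^n$, and put
\[
x=z'-(1-\epsilon)(w^Tz')w,\qquad y=w^Tz+w^Tx .
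\]
If $b=\lambda w+h$ with $h\perp w$, then
\begin{equation}
\label{eq:norm}
\|a^Tz+b^Tx\|^2=\|a\|_2^2+\|h\|_2^2+\epsilon^2\lambda^2 .
\end{equation}
So the features are linearly independent and have norm at most $1$. The coefficients of $y$ have $L_1$ norm at most $4$. Dividing $y$ by $4$ normalizes the instance and divides every MSE by $16$, so it suffices to show that $\MSE{\hat y_D}\ge\epsilon^2/4$.

Write $\hat y_t=a_t^Tz+b_t^Tx$ and $b_t=\lambda_tw+h_t$ with $h_t\perp w$. By \eqref{eq:norm}, $\MSE{\hat y_D}\ge\epsilon^2(1-\lambda_D)^2$. We will show that $\lambda_D\le1/2$.

\medskip\noindent\textbf{Step 3: Removing the easy progress.}
The vector $a_t$ is supported on $U_t$, and $a_{t,l}=w_l$ for $l\in Z_t$ because $\ip{r_t}{z_l}=0$. Define
\[
\tilde y_t=\hat y_t+\sum_{l\notin U_t}w_lz_l,\qquad\tilde u_t=\tilde y_t-\tilde y_{t-1}=u_t-\sum_{l\in U_t\setminus U_{t-1}}w_lz_l,\qquad\delta_t=\|\tilde u_t\| .
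\]
For $l\in U_t\setminus U_{t-1}$, the coefficient of $z_l$ in $u_t$ is $w_l$. Hence $\delta_t^2=\|u_t\|^2-\sum_{l\in U_t\setminus U_{t-1}}w_l^2$. Also $\MSE{\tilde y_t}=\MSE{\hat y_t}-\sum_{l\notin U_t}w_l^2$. So Lemma~\ref{lem:basic} gives $\delta_t^2=\MSE{\tilde y_{t-1}}-\MSE{\tilde y_t}$. Since $\MSE{\tilde y_0}=\epsilon^2$,
\begin{equation}
\label{eq:budget}
\sum_t\delta_t^2\le\epsilon^2,\qquad\MSE{\tilde y_t}=\sum_{l\in U_t}(w_l-a_{t,l})^2+\|h_t\|_2^2+\epsilon^2(1-\lambda_t)^2\le\epsilon^2 .
\end{equation}
In particular, $\|b_t\|_2\le|\lambda_t|+\|h_t\|_2\le3$. None of the first $t_0$ agents sees $x_{J_0}$, so coordinate $J_0$ of $b_{t_0}$ is zero. Therefore
\begin{equation}
\label{eq:start}
|\lambda_{t_0}|\le\|h_{t_0}\|_2/w_{J_0}\le2K\epsilon=0.002 .
\end{equation}

\medskip\noindent\textbf{Step 4: Later agents barely rescale.}
Fix $t>t_0$ and let $\mu=w_{J_t}$, so that $2\epsilon\le J_t^{-2}/2\le\mu\le1$. Let $V$ be the span of the features seen by agent $t$. Let $P$ and $P^\perp$ be the projections onto $V$ and onto its orthogonal complement. Since agent $t$ has one parent, there is a scalar $\nu$ with $\tilde u_t-\nu\hat y_{t-1}\in V$.

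Both $u_t=r_{t-1}-r_t$ and the newly seen $z_l$ are orthogonal to $\hat y_{t-1}$. Hence
\begin{equation}
\label{eq:nu}
0=\ip{\tilde u_t}{\hat y_{t-1}}=\ip{\tilde u_t}{P\hat y_{t-1}}+\nu\|P^\perp\hat y_{t-1}\|^2 .
\end{equation}
The feature $z_{J_t}$ is orthogonal to $V$, and $J_t\in U_{t-1}$. So \eqref{eq:budget} gives $\|P^\perp\hat y_{t-1}\|\ge|a_{t-1,J_t}|\ge\mu-\epsilon\ge\mu/2$.

To bound $\|P\hat y_{t-1}\|$, write
\[
\hat y_{t-1}=\sum_{l\in U_{t-1}}w_lz_l+w^Tx-(y-\tilde y_{t-1})
\]
and project each term.
\begin{itemize}
\item The projection of the first term has norm at most $(\sum_{l\in Z_t}w_l^2)^{1/2}\le\alpha_t$.
\item Let $\gamma$ be supported on $X_t$. By \eqref{eq:norm}, $|\ip{\gamma^Tx}{w^Tx}|=\epsilon^2|\gamma^Tw|\le\epsilon^2\alpha_t\|\gamma\|_2$. Since $J_t\notin X_t$, also $\|\gamma^Tx\|^2\ge\|\gamma\|_2^2-(\gamma^Tw)^2\ge\mu^2\|\gamma\|_2^2$. So the projection of the second term has norm at most $\epsilon^2\alpha_t/\mu\le\alpha_t$.
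\item The variable $y-\tilde y_t$ is orthogonal to $V$. So $P(y-\tilde y_{t-1})=P\tilde u_t$, which has norm at most $\delta_t$.
\end{itemize}
Substituting into \eqref{eq:nu} gives $|\nu|\le4\delta_t(2\alpha_t+\delta_t)/\mu^2$.

\medskip\noindent\textbf{Step 5: The small signal is learned slowly.}
For $l\notin X_t$ we have $b_{t,l}-b_{t-1,l}=\nu b_{t-1,l}$. Multiply by $w_l$, sum over $l\notin X_t$, and use $w\perp h_t-h_{t-1}$:
\[
(\lambda_t-\lambda_{t-1})\sum_{l\notin X_t}w_l^2=\sum_{l\in X_t}w_l(h_{t,l}-h_{t-1,l})+\nu\sum_{l\notin X_t}w_lb_{t-1,l}.
\]
The sum on the left is at least $\mu^2$, and $\|h_t-h_{t-1}\|_2\le\delta_t$ by \eqref{eq:norm}. Therefore
\[
|\lambda_t-\lambda_{t-1}|\le\frac{\alpha_t\delta_t+3|\nu|}{\mu^2}\le\frac{25\alpha_t\delta_t+12\delta_t^2}{\mu^4}\le400J_t^8\alpha_t\delta_t+192J_t^8\delta_t^2 .
\]
Sum over $t>t_0$, using Cauchy--Schwarz together with \eqref{eq:typical}, \eqref{eq:budget} and \eqref{eq:start}:
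\[
\lambda_D\le0.002+400K\epsilon+192K\epsilon^2<\frac12 .\qedhere
\]
\end{proof}

\end{document}
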